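# Beyond Fill Distance: High-Accuracy Estimation of the Modulus of Continuity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) measures the robustness of a model from input-output pairs alone. Its known error bound at resolution $r$ requires a net of the domain, hence of the order of $r^{-d}$ data sites in dimension $d$. We show that $d\log^2(2d)\cdot\operatorname{poly}(1/\varepsilon,\log(t/r))$ adaptively chosen sites give a bound of the same form at scale $t$, provided that an exceptional set of measure $\varepsilon$ is disregarded. The result holds for every real-valued Borel function, every convex domain and every log-concave reference measure, and it extends to semi-log-concave measures. The dependence on $d$ is optimal up to logarithms, and any non-adaptive choice of sites needs $e^{\Omega(d)}$ of them. As a consequence, DMOC estimates of Lipschitz and Hölder seminorms carry two-sided guarantees after polynomially many evaluations. The bounds count evaluations of the model, not arithmetic operations.

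## 1 Introduction

The modulus of continuity (MOC) $\omega(f,t)$ is the largest change in the output of $f$ that an input perturbation of size $t$ can cause. Dölz et al. [2026], building on Dölz and Multerer [2025], propose its discrete counterpart $\omega_N(f,t)$ as a black-box robustness measure for neural networks. The DMOC is always a lower bound for the MOC. It is known to be accurate when the data sites are dense: on an $r/2$-net of the domain, $\omega(f,t)-\omega_N(f,t)\le3\omega(f,r)$ [Dölz et al., 2026, Theorem 2.3].

This guarantee is out of reach for the inputs of a neural network, for two reasons. First, a narrow spike is invisible unless a site hits it. Any efficient method must therefore disregard a set of small measure. Second, a pair of sites must point in the right direction. Even for a linear function, this takes exponentially many sites if they are fixed in advance. For a general function, the right direction depends on the location, and gradients need not exist or reveal it. We show that adaptivity removes the second obstacle at a cost that is only polylogarithmic in the resolution.

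Three lines of earlier work are closest. Sampling estimators of Lipschitz constants [Weng et al., 2018, Nazarov et al., 2025] use derivatives and are justified asymptotically. Lipschitz testers [Jha and Raskhodnikova, 2013, Chakrabarty and Seshadhri, 2013] allow an exceptional set and use polynomially many queries. They work with the $\ell^1$ metric on grids, where axis-parallel pairs suffice. Computational concentration of measure [Etesami et al., 2020, Beigi et al., 2025] reaches a set of Gaussian measure $a$ within Euclidean distance $O(\sqrt{\log(1/a)})$. That distance depends only on the measure of the set, whereas the DMOC requires a prescribed distance to be met to high accuracy. We are not aware of an earlier bound for this task that is polynomial in both $d$ and $\log(t/r)$. Our contributions are:

**A high-accuracy guarantee:** For any Borel function, the DMOC at scale $(1+\eta)t$ dominates the MOC at scale $t$ outside an exceptional set. The number of sites is nearly linear in $d$ and polylogarithmic in $1/\eta$.

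**A search principle:** We refine a direction along a sequence of noise levels. At each level, either the best direction is close to the correct one, or two good directions can be crossed to give a shorter pair.

**Seminorms and optimality:** We obtain two-sided estimates for seminorms, and show that both adaptivity and the factor $d$ are necessary.

Section 2 states the main theorem and the algorithm. Section 3 treats seminorms and lower bounds. Appendix A proves the main theorem.

## 2 Methodology

### 2.1 Modulus of continuity relative to a measure

Let $D\subset\mathbb R^d$ be closed and convex with nonempty interior, let $|\cdot|$ be the Euclidean norm, and let $f\colon D\to\mathbb R$ be a Borel function. For $G\subset D$, set

$$\omega(f|_G,t):=\sup\{|f(x)-f(y)|: x,y\in G,\ |x-y|\le t\}.$$

The choice $G=D$ gives the MOC $\omega(f,t)$. A set $G=X_N$ of $N$ data sites gives the DMOC $\omega_N(f,t)$.

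Let $\mu$ be a probability measure on $D$ with density $e^{-V}$. We call it *$\beta$-semi-log-concave* if $V+\frac\beta2|\cdot|^2$ is convex, where $\beta\ge0$. The log-concave case $\beta=0$ includes all nondegenerate Gaussians and the uniform measure on a compact $D$. Positive $\beta$ allows multimodal densities. We define the *trimmed MOC*

$$\omega^\varepsilon(f,t):=\inf\{\omega(f|_G,t): G\subset D\text{ Borel},\ \mu(G)\ge1-\varepsilon\}.$$

**Remark 2.1.** *A bound on $\omega^\varepsilon(f,t)$ controls all pairs in $G$ at distance at most $t$, including those in adversarial directions. It is not a statement about random perturbations.*

### 2.2 Discrete modulus of continuity on adaptive sites

An algorithm knows $\mu$ and may evaluate $f$ at points of its choice. The set $X_N$ consists of all evaluated points.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\mu$ be $\beta$-semi-log-concave, $t>0$ and $\varepsilon,\eta,\delta\in(0,1/2]$. There is a randomized algorithm that uses*

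$$N\le d\,\log^2(2d)\,\Big(\frac{e^{\beta t^2}\log(2/\eta)}{\varepsilon}\Big)^{C}\log\frac2\delta$$

*evaluations and, for every Borel function $f\colon D\to\mathbb R$, achieves with probability at least $1-\delta$*

$$\omega_N\big(f,(1+\eta)t\big)\ge\omega^\varepsilon(f,t).$$

The theorem yields the following counterpart of the bound for nets.

**Corollary 2.3.** *Let $0<r\le t/2$ and $\eta=r/t$. With one additional evaluation, and with probability at least $1-\delta$,*

$$\omega^\varepsilon(f,t)-\omega(f,r)\le\omega_N(f,t)\le\omega(f,t).$$

*Proof.* Let $x,y$ attain $\omega_N(f,t+r)$. If $|x-y|>t$, evaluate $f$ at the point of the segment $[x,y]$ at distance $t$ from $x$. This point is within $r$ of $y$. □

For example, let $f$ be a network with a known Lipschitz bound $L$, however crude. Then $\omega(f,r)\le\tau$ for $r=\tau/L$, so an additive error $\tau$ costs a power of $\log(Lt/\tau)$. Even the product-of-norms bounds of size $10^{18}$ reported by Dölz et al. [2026] enter only through their logarithm.

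**Remark 2.4.** *For $k$ outputs in the maximum norm, apply the theorem to each output with $\varepsilon/k$ and $\delta/k$. This multiplies $N$ by a polynomial in $k$.*

### 2.3 Computation of the data sites

We describe the algorithm for log-concave $\mu$. Let $\gamma_s$ denote the law $\mathcal N(0,sI)$ as well as its density, and set

$$p_s:=\mu*\gamma_s,\qquad \nu_{w,s}(dx):=\frac{\gamma_s(w-x)\,\mu(dx)}{p_s(w)}.$$

Thus $\nu_{w,s}$ is the posterior of a sample from $\mu$ given a noisy observation $w$, as in stochastic localization [Eldan, 2013]. Let $T_{w,s}$ be the Brenier map from $\gamma_s$ to $\nu_{w,s}$. By Caffarelli [2000], it is the $1$-Lipschitz gradient of a convex function. A close pair for $f\circ T_{w,s}$ therefore gives a pair for $f$ that is at least as close.

The basic subroutine is a version of the Gaussian result of Beigi et al. [2025] with a nearly linear number of queries.

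**Lemma 2.5** (Connect). *Let $a\le1/2$, and let $A^-,A^+\subset\mathbb R^n$ be Borel sets of $\gamma_s$-measure at least $a$. With $O(n\log^2(2n)/a^2)$ membership queries, one finds with probability at least $1/2$ two queried points $x^\pm\in A^\pm$ with $|x^+-x^-|^2=O(s\log(1/a))$.*

Connect loses a constant factor in the distance. We apply it only orthogonally to the main displacement, where this loss is of second order. The rest of the algorithm serves to find the main displacement.

The absolute constants $c_0,C_1,C_2,K,C_3,C_4$ are fixed, in this order, in Appendix A. Set

$$R:=(1+\eta)t,\quad \Lambda:=\frac{C_3\log(2/\eta)}{\varepsilon},\quad H:=\log\Lambda,\quad a:=\Lambda^{-C_2},\quad \zeta:=\frac{c_0^2}{K^2}.$$

Define radii $t=R_0>R_1>\dots>R_I$ by

$$R_i^2:=R^2-(R^2-t^2)(1+\zeta)^i,$$

where $I$ is the first index with $R_I\le c_0R$.

A level of the algorithm has a resolution $h$, a variance $s=h/H$, a unit vector $e$, an offset $z$ and a function $g=f\circ T_{W,s}$. A *candidate* is a pair $c=(e_c,z_c)$ with

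$$|e_c|=1,\qquad|e_c-e|\le K\sqrt h,\qquad |z_c-z|\le3Kh.$$

We use the half-spaces

$$P_c^\pm:=\{\xi:\pm\langle\xi,e_c\rangle\ge\tfrac12\pm z_c-C_1h\},\qquad P^\pm:=\{\xi:\pm\langle\xi,e\rangle\ge\tfrac12\pm z-K^3h\}.$$

We evaluate $g$ at $\lceil d\Lambda^{C_4}\rceil$ samples from each of the measures $\gamma_s(\,\cdot\mid P^\pm)$. Let $\widehat\gamma^\pm$ be the empirical measure multiplied by $\gamma_s(P^\pm)$, and set

$$\alpha_c^+:=\sup\{\alpha:\widehat\gamma^+(P_c^+\cap\{g\ge\alpha\})\ge2a\gamma_s(P_c^+)\},$$
$$\alpha_c^-:=\inf\{\alpha:\widehat\gamma^-(P_c^-\cap\{g\le\alpha\})\ge2a\gamma_s(P_c^-)\}.$$

The *score* of $c$ is $\alpha_c^+-\alpha_c^-$. It takes only finitely many values.

The routine $\mathrm{Join}(c,c')$ works as follows. Let $F=\operatorname{span}\{e_c,e_{c'}\}$. Let $p^-,p^+$ be the projections onto $F$ of independent samples from $\gamma_s(\,\cdot\mid P_c^-)$ and $\gamma_s(\,\cdot\mid P_{c'}^+)$. Evaluate $g$ at these two points. If $F^\perp\neq\{0\}$, call Connect with mass bound $a/2$ on the sets

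$$\{x\in F^\perp:g(p^-+x)\le\alpha_c^-\}\quad\text{and}\quad\{x\in F^\perp:g(p^++x)\ge\alpha_{c'}^+\}.$$

**Algorithm 1** One run of the adaptive site selection

**Input:** Black box $f$, log-concave $\mu$, parameters $t,\varepsilon,\eta$.
**Output:** The evaluated sites.

1. Draw $i$ uniformly from $\{0,\dots,I\}$, and draw $M\sim\mu$.
2. **If** $i=I$, set $s:=c_0^2R^2/H$, draw $W\sim\mathcal N(M,sI)$ and $\xi^-,\xi^+\sim\gamma_s$, and set $g:=f\circ T_{W,s}$. Call Connect with mass bound $\Lambda^{-3}$ on $\{g\le g(\xi^-)\}$ and $\{g\ge g(\xi^+)\}$. **Stop.**
3. Rescale $\mathbb R^d$ so that $R_i=1$. Set $\Delta:=1-R_{i+1}^2$, $h_j:=2^{2-j}/K^2$ and $s_j:=h_j/H$. Let $J$ be the last index with $h_J\ge\Delta$. Choose any unit vector $e_0$.
4. **For** $j=0,\dots,J$:
   - Draw $U_j\sim\gamma_{s_j}$ and a standard Laplace variable $L_j$. Set
   $$W_j:=M+U_j,\qquad Z_j:=\langle M,e_j\rangle+s_jL_j,\qquad z_j:=Z_j-\langle W_j,e_j\rangle.$$
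   - If $|z_j|>8\sqrt{h_j}$, set $e_{j+1}:=e_j$ and skip the rest of this level.
   - Compute the scores for $(h,s,e,z,W)=(h_j,s_j,e_j,z_j,W_j)$.
   - Let $c_1$ have the highest score. Let $c_2$ have the highest score among candidates with $|e_c-e_{c_1}|>K\sqrt{h_j}/2$, or $c_2:=c_1$ if there are none.
   - Call $\mathrm{Join}(c,c')$ for all $c,c'\in\{c_1,c_2\}$, and set $e_{j+1}:=e_{c_1}$.

The point $M$ is a guess for the midpoint of a pair with a large increment. The guess succeeds with inverse polynomial probability, so the full algorithm repeats independent runs.

## 3 Consequences and optimality

### 3.1 Seminorms

For a weight $\rho$, Dölz et al. [2026] consider $|f|_\rho=\sup_{t>0}\omega(f,t)/\rho(t)$. Its discrete version $|f_N|_{\rho,N}$ is the maximum of $\omega_N(f,t)/\rho(t)$ over the nonzero distances $t$ between sites. The choice $\rho(t)=t$ gives the DMOC Lipschitz estimate.

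**Corollary 3.1.** *Let $D$ be compact with diameter $T_D$, let $\mu$ be log-concave, and let $0<t_0\le T_D$. With*

$$d\log^2(2d)\operatorname{poly}\big(1/\varepsilon,\,1/\eta,\,\log(2T_D/t_0)\big)\log(2/\delta)$$

*evaluations, the following holds with probability at least $1-\delta$. For all concave nondecreasing $\rho\colon(0,\infty)\to(0,\infty)$ simultaneously,*

$$\frac1{(1+\eta)^2}\inf_{\mu(G)\ge1-\varepsilon}\ \sup_{t_0\le t\le T_D}\frac{\omega(f|_G,t)}{\rho(t)}\ \le\ |f_N|_{\rho,N}\ \le\ |f|_\rho .$$

*Proof.* The upper bound is immediate. Let $t_k=t_0(1+\eta)^k$ for $0\le k<n$, with $n$ minimal such that $t_{n-1}\ge T_D$. Apply Theorem 2.2 at each $t_k$ with $\varepsilon/n$ and $\delta/n$. Given $\tau>0$, intersect sets that attain the $n$ trimmed moduli up to $\tau$. This gives $G$ with $\mu(G)\ge1-\varepsilon$ and, for $t\in[t_0,T_D]$,

$$\omega(f|_G,t)\le\omega_N\big(f,(1+\eta)^2t\big)+\tau\le(1+\eta)^2\rho(t)\,|f_N|_{\rho,N}+\tau.$$

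Divide by $\rho(t)\ge\rho(t_0)$ and let $\tau\to0$. □

### 3.2 Lower bounds

**Proposition 3.2.** *Let $f=\langle u,\cdot\rangle$ with $u$ uniform on the unit sphere, and let $L_N$ be the DMOC Lipschitz estimate. If the sites are independent of $u$, then $\mathbb P(L_N\ge1/2)\le N^2e^{-d/8}$. If they are chosen adaptively, then $\mathbb P(L_N\ge1/2)\le4N/d$.*

*Proof.* For a fixed unit vector $e$, we have $\mathbb P(\langle u,e\rangle\ge1/2)\le e^{-d/8}$. A union bound gives the first claim.

For the second, orthonormalize the sites in the order of evaluation, obtaining $b_1,b_2,\dots$, and pad the sequence if necessary. Each $b_k$ is determined by the earlier answers and the internal randomness. Given these, the component of $u$ orthogonal to $b_1,\dots,b_{k-1}$ has a uniform direction. By induction, $\mathbb E\langle u,b_k\rangle^2=1/d$. Since $L_N$ is at most the norm of the projection of $u$ onto the span of the sites, $\mathbb EL_N^2\le N/d$. Markov's inequality concludes the proof. □

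Let $\varepsilon\le1/4$, and let $t$ be so small that $\mu$ is at total variation distance less than $1/2$ from all its translates of length $t$. Then every $G$ with $\mu(G)\ge1-\varepsilon$ contains a pair $x,x+tu$, so $\omega^\varepsilon(f,t)=t$. The conclusion of Theorem 2.2 forces $L_N\ge2/3$. Hence, for every $\mu$, it requires $\Omega(d)$ adaptive sites or $e^{\Omega(d)}$ non-adaptive ones.

## 4 Conclusion

Once an exceptional set is allowed and the sites are chosen adaptively, the accuracy of the DMOC no longer depends on the fill distance. The number of sites drops from order $r^{-d}$ to $d$ times a polynomial in $1/\varepsilon$, $\log d$ and $\log(t/r)$. The function needs no regularity, and every reported value is witnessed by an evaluated pair.

The result has two main limitations. First, it is not yet a practical method. The exponent $C$ is large, and we do not know how to maximize the score in polynomial time. Second, it requires a model that can be queried and a known semi-log-concave reference measure. It does not apply to a fixed labelled data set.

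# Appendices

## A Technical Proofs

Constants in $O(\cdot)$ are absolute and do not depend on $K$. The letter $C$ denotes constants that may depend on $K$. We take $K$ sufficiently large, and then $C_3$ and $C_4$ sufficiently large.

### A.1 Tools

A *plan* for $\mu$ is a measure on $D\times D$ whose two marginals are at most $\mu$. We use the following published results.

**Duality** [Kellerer, 1984]. For Borel $E\subset D\times D$, the supremum of the masses of plans concentrated on $E$ equals

$$\inf\{\mu(S^-)+\mu(S^+):E\subset(S^-\times D)\cup(D\times S^+)\}.$$

Applying such a duality to violating pairs is standard in property testing [Fischer et al., 2002] and adversarial robustness [Bhagoji et al., 2019].

**Prékopa–Leindler inequality** [Prékopa, 1973]. If nonnegative measurable functions satisfy $F_-(x)F_+(y)\le F_0(\frac{x+y}2)^2$, then $\int F_-\int F_+\le(\int F_0)^2$. Consequently, $p_s$ is log-concave if $\mu$ is.

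**Gaussian isoperimetry** [Borell, 1975]. Let $\Psi(b):=\mathbb P(\mathcal N(0,s)\ge b)$. If $\gamma_s(A)\ge\Psi(b)$ and $\operatorname{dist}(A,A')\ge r$, then $\gamma_s(A')\le\Psi(r-b)$. Pulling back by $T_{w,s}$ gives the same statement for $\nu_{w,s}$ when $\mu$ is log-concave. The related conversion of noise probabilities into distances underlies Cohen et al. [2019] and Ford et al. [2019].

**Uniform convergence** [Vershynin, 2018, Section 8.3]. For a class of VC dimension $v$, the empirical probabilities from $n$ samples are uniformly within $O(\sqrt{(v+\log(1/p))/n})$ of the true ones, with probability at least $1-p$.

For $s\le1$, the usual bounds on the Mills ratio give

$$\log\Psi(b)=-\frac{b^2}{2s}+\frac12\log s+O(1)\quad\text{on }[\tfrac18,2],\tag{1}$$

$$-(\log\Psi)'\ge\frac1{8s}\ \text{ on }[\tfrac18,\infty),\qquad-(\log\Psi)'\le\frac3s\ \text{ on }(-\infty,2].\tag{2}$$

With $s=h/H$, a factor $\Lambda^{O(1)}$ in $\Psi$ thus corresponds to a shift $O(h)$ of its argument.

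If $\varphi$ is $1$-Lipschitz and $\gamma_s(S)\ge\Psi(b)$ with $b\ge1/8$, then

$$\mathbb E_{\gamma_s}[\varphi\mid S]-\mathbb E_{\gamma_s}\varphi\le b+8s.\tag{3}$$

Indeed, by isoperimetry, $\varphi$ has the law of $q(Z)$, where $Z\sim\mathcal N(0,s)$ and $q$ is nondecreasing and $1$-Lipschitz. Hence $\mathbb E[\varphi\mid S]\le\mathbb E[q(Z)\mid Z\ge b]$. As $x-q(x)$ is nondecreasing, the left side of (3) is at most $\mathbb E[Z\mid Z\ge b]\le b+s/b$.

Finally, for every probability measure $\nu$, Borel set $S$ and $y\ge0$,

$$\nu\big\{x\in S:\nu(S\cap\{f\le f(x)\})\le y\big\}\le y.\tag{4}$$

The same holds with $-f$ in place of $f$.

**Lemma A.1.** *Let $\mu$ be any probability measure, and let $\pi$ be a plan of mass $m$ concentrated on $\{|x-y|\le r\}$. Set $m_1=\frac m4e^{-r^2/(4s)}$. With probability at least $m_1$ over $W\sim p_s$, there is a plan $\pi_W\ll\pi$ for $\nu_{W,s}$ of mass at least $m_1$.*

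*Proof.* Take $\pi_W=\min\{\gamma_s(W-x),\gamma_s(W-y)\}\,\pi/p_s(W)$. This is a plan for $\nu_{W,s}$. By Cauchy–Schwarz,

$$\int\min\{\gamma_s(w-x),\gamma_s(w-y)\}\,dw\ge\tfrac12e^{-|x-y|^2/(4s)}.$$

The mass of $\pi_W$ thus lies in $[0,1]$ and has mean at least $2m_1$. □

### A.2 Proof of Lemma 2.5

We discretize the Föllmer process with geometrically decreasing steps, as is done for diffusion models [Benton et al., 2024]. Assume $s=1$, set $k=\log(1/a)$, and let $A$ be one of the two sets.

Let $(Y_\tau)_{\tau\le1}$ be Brownian motion conditioned on $Y_1\in A$. It solves $dY_\tau=v_\tau\,d\tau+dB_\tau$ with

$$v_\tau=\frac{\mathbb E[Y_1\mid Y_\tau]-Y_\tau}{1-\tau}.$$

The drift is a martingale, and $\int_0^1\mathbb E|v_\tau|^2d\tau=2\log(1/\gamma_1(A))\le2k$ [Föllmer, 1985, Lehec, 2013]. In particular,

$$\mathbb E|Y_1-Y_\tau|^2\le(1-\tau)b,\qquad b:=2n+4k.$$

Set $\theta=10^{-3}/(4k+1)$, $\sigma_j=(1-\theta)^j$, $\tau_j=1-\sigma_j$, $m=\lceil\theta^{-1}\log b\rceil$ and $n'=\lceil mb\rceil$.

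The algorithm starts at $0$. At time $\tau_j$, $j<m$, in position $y$, it samples from $\mathcal N(y,\sigma_jI)$ until $n'$ samples lie in $A$. With $\bar y$ their average, it follows Brownian motion with drift $\widehat v_j=(\bar y-y)/\sigma_j$ until time $\tau_{j+1}$. At time $\tau_m$, it draws one accepted sample $x\in A$ in the same way.

Compare this with the ideal experiment, in which the same sampling is carried out along the path $Y$. There, $\widehat v_j$ is conditionally unbiased for $v_{\tau_j}$, with mean squared error at most $b/(n'\sigma_j)$. Write $E_j=\mathbb E|v_{\tau_j}|^2$. By Girsanov's theorem and the martingale property, the relative entropy of the ideal experiment with respect to the algorithm is at most

$$\frac12\sum_{j<m}\theta\sigma_j\Big(E_{j+1}-E_j+\frac b{n'\sigma_j}\Big)\le\frac{\theta}{2(1-\theta)}\Big(\sum_{j<m}\theta\sigma_jE_j+\sigma_mE_m\Big)+\frac\theta2\le\frac{\theta(4k+1)}2 .$$

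We used summation by parts and the monotonicity of $\mathbb E|v_\tau|^2$. By Pinsker's inequality, the total variation distance is below $1/20$.

In the ideal experiment, the displacement

$$\sum_{j<m}\theta\sigma_j|\widehat v_j|+|x-Y_{\tau_m}|$$

has mean at most $\sqrt{2k}+2$. The density of $Y_{\tau_j}$ relative to unconditioned Brownian motion is the acceptance probability divided by $\gamma_1(A)$. Each accepted sample therefore costs at most $1/a$ queries on average, and the mean total is at most $(mn'+1)/a$.

With probability at least $3/4$, the algorithm exceeds neither of these two bounds by more than a factor $10$. We abort it when it exceeds that query budget, which is $O(n\log^2(2n)/a^2)$.

Run it for $A^-$ and $A^+$ with the same Brownian motion. Both runs succeed with probability at least $1/2$, and $|x^+-x^-|$ is at most the sum of the two displacements. □

### A.3 Choice of the radius

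Fix $\lambda\ge0$ and call $(x,y)$ *violating* if $f(y)-f(x)>\lambda$. Let $m(r)$ be the supremum of the masses of plans concentrated on violating pairs with $|x-y|\le r$. Algorithm 1 does not depend on $\lambda$.

**Proposition A.2.** *If $\mu$ is log-concave and $m(t)\ge\varepsilon$, then one run of Algorithm 1 evaluates a violating pair at distance at most $R$ with probability at least $\Lambda^{-C}$.*

The proof occupies Sections A.3 to A.6. Note that $R_i^2-R_{i+1}^2=\zeta(R^2-R_i^2)\le\zeta R^2$, so $R_I^2>0$. For $i<I$, after rescaling,

$$R^2=1+\Delta/\zeta,\qquad 2\eta\zeta\le\Delta\le K^{-2},\qquad\Delta\le h_J<2\Delta.\tag{5}$$

Hence $I,J\le C\log(2/\eta)$. We choose $C_3$ so that $\Lambda\ge100(I+J+1)/\varepsilon$. Guessing the index $i$ then costs a factor of at most $\Lambda$ in probability.

**The case $m(R_I)\ge\varepsilon/2$.** Suppose $i=I$. By Lemma A.1, with probability at least $\Lambda^{-2}$ there is a plan for $\nu_{W,s}$ on violating pairs of mass at least $\Lambda^{-2}$. Let $\alpha$ be a median of $f(x)$ under this plan. Then $\{g\le\alpha\}$ and $\{g>\alpha+\lambda\}$ both have Gaussian measure at least $\Lambda^{-2}/2$.

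By (4), with probability at least $\Lambda^{-6}$, the points $\xi^-$ and $\xi^+$ lie in these respective sets and both sets passed to Connect have measure at least $\Lambda^{-3}$. With probability at least $1/2$, Connect then gives a violating pair at squared distance $O(sH)=O(c_0^2R^2)$. We fix $c_0\le1/2$ so that this is at most $R^2$.

**The remaining case.** Now $m(R_i)-m(R_{i+1})\ge\varepsilon/(2I)$ for some $i<I$. Suppose that this $i$ is drawn, and rescale.

Take a nearly optimal plan for $R_i$ and, by duality, a nearly optimal cover $S^\pm$ for $R_{i+1}$. Set $D^\pm=D\setminus S^\pm$. The restriction of the plan to $D^-\times D^+$ has mass at least $\varepsilon/(4I)\ge1/\Lambda$. Normalizing it gives the law $\pi$ of a random violating pair $(X^-,X^+)\in D^-\times D^+$ such that

$$\operatorname{law}(X^\pm)\le\Lambda\mu,\qquad|X^+-X^-|\le1,\tag{6}$$

$$|y-x|^2\ge1-\Delta\quad\text{for every violating }(x,y)\in D^-\times D^+.\tag{7}$$

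Write $X^\pm=M\pm\ell e^*$ with $|e^*|=1$. Then $0\le\frac12-\ell\le\Delta/2$.

Let $\mathbb P$ denote the law of the actual run, in which $M\sim\mu$. Let $\mathbb Q$ denote the law of a *planted* run, in which $M$ is the midpoint of a pair drawn from $\pi$. We first analyze the planted run and then compare the two laws. Set

$$z_j^*:=-\langle U_j,e^*\rangle.$$

### A.4 The planted direction has a high score

Fix a level and omit its index. We will use $K\sqrt h\le2$ throughout.

**Lemma A.3.** *There are absolute constants $C_1,C_2$ such that, with $\mathbb Q$-probability at least $1-3\Lambda^{-2}$, we have $|z^*|\le2\sqrt h$ and, for $c^*=(e^*,z^*)$,*

$$\gamma_s\big(g\le f(X^-)\mid P_{c^*}^-\big)\ge3a,\qquad\gamma_s\big(g\ge f(X^+)\mid P_{c^*}^+\big)\ge3a.$$

*Proof.* Since $z^*\sim\mathcal N(0,s)$, the bound $|z^*|\le2\sqrt h$ fails with probability at most $2\Lambda^{-2}$. We restrict to the event that it holds. For large $K$, all arguments of $\Psi$ below lie in $[\frac18,2]$. Write $\nu_w=\nu_{w,s}$ and $b^\pm=\frac12\pm z^*$, and set

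$$A^-=D^-\cap\{f\le f(X^-)\},\qquad A^+=D^+\cap\{f\ge f(X^+)\}.$$

By (7), $\operatorname{dist}(A^-,A^+)\ge1-h$.

*Step 1: lower bounds on the masses.* We claim that, outside an event of probability $\Lambda^{-2}$,

$$\nu_{W\pm\tau e^*}(A^\pm)\ge\Psi\big(b^\pm-\tau+O(h)\big)\qquad\text{for }\tau\in\{0,\tfrac14\}.\tag{8}$$

Consider the plus sign. Set $w=W+\tau e^*=X^+-(\ell-\tau)e^*+U$ and

$$\kappa:=\frac{\gamma_s(w-X^+)}{\gamma_s(U)}=\exp\Big(-\frac{(\ell-\tau)^2+2(\ell-\tau)z^*}{2s}\Big)\ge\exp\Big(-\frac{(b^+-\tau)^2}{2s}\Big).$$

The variable $\log\kappa$ ranges over a deterministic interval of length $O(\sqrt h/s)=O(\sqrt{H/s})$. By (6), the law of $(X^+,w)$ restricted to the event $\log\kappa\in[k,k+1)$ is at most

$$\Lambda e^{-k}\gamma_s(w-x)\,\mu(dx)\,dw=\Lambda e^{-k}\nu_w(dx)\,p_s(w)\,dw.$$

By (4), the probability that $\log\kappa\in[k,k+1)$ and $\nu_w(A^+)\le\Lambda^{-4}\sqrt s\,\kappa$ is therefore $O(\Lambda^{-3}\sqrt s)$. Summing over the integers $k$ gives $O(\Lambda^{-3}\sqrt H)\le\Lambda^{-2}/4$.

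Outside this event, (1) and (2) give (8). The minus sign is symmetric, and a union bound over the four cases proves the claim.

*Step 2: the barycenter of $A^+$.* Apply isoperimetry to $\nu_{W-e^*/4}$, using (8) for $A^-$ and $b^-+b^+=1$. This gives

$$\nu_{W-e^*/4}(A^+)\le\Psi\big(b^++\tfrac14-O(h)\big).\tag{9}$$

The function

$$\phi(\tau):=\log\nu_{W+\tau e^*}(A^+)+\frac{\tau^2}{2s}$$

is convex. Indeed, it is the sum of a log-Laplace transform and the convex function $-\log p_s(W+\tau e^*)$. Let $\bar x$ and $\bar x^+$ be the means of $\nu_W$ and $\nu_W(\,\cdot\mid A^+)$. Then $s\phi'(0)=\langle\bar x^+-\bar x,e^*\rangle$.

Now use $\phi'(0)\ge4(\phi(0)-\phi(-\frac14))$ together with (1), (8) and (9). The terms $\frac12\log s$ cancel, and we obtain

$$\langle\bar x^+-\bar x,e^*\rangle\ge2\Big((b^++\tfrac14)^2-(b^+)^2-\tfrac1{16}\Big)-O(h)=b^+-O(h).\tag{10}$$

*Step 3: passage to Gaussian space.* Let $T=T_{W,s}$ and $S=T^{-1}(A^+)$. By (8), $\gamma_s(S)\ge\Psi(b^++O(h))$. Since $T$ is the $1$-Lipschitz gradient of a convex function, $2T-\mathrm{id}$ is $1$-Lipschitz. Applying (3) to $\varphi(\xi)=\langle2T\xi-\xi,e^*\rangle$ gives

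$$2\langle\bar x^+-\bar x,e^*\rangle-\mathbb E[\langle\xi,e^*\rangle\mid S]\le b^++O(h).$$

With (10), this yields $\mathbb E[\langle\xi,e^*\rangle\mid S]\ge b^+-O(h)$.

Split $S$ into two parts of equal measure at a median of $\langle\xi,e^*\rangle$. By (2) and (3), the mean on the upper part is at most $b^++O(h)$. The mean on the lower part, and hence the median, is thus at least $b^+-C_1h$ for an absolute $C_1$. Consequently,

$$\gamma_s(S\cap P_{c^*}^+)\ge\tfrac12\Psi\big(b^++O(h)\big)\ge3\Lambda^{-C_2}\Psi(b^+-C_1h)=3a\,\gamma_s(P^+_{c^*})$$

for an absolute $C_2\ge1$. As $g\ge f(X^+)$ on $S$, this is the second inequality of the lemma. The first is symmetric. □

### A.5 Scores and crossings

The next two lemmas concern any level that is not skipped. They hold conditionally on everything that precedes the sampling in question, under both $\mathbb P$ and $\mathbb Q$. For large $K$, the distances $\frac12\pm z_c-C_1h$ lie in $[\frac14,\frac34]$.

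**Lemma A.4.** *With probability at least $1-\Lambda^{-2}$, for both signs, all candidates $c$ and all sets $S$ of the form $\{g\le\alpha\}$ or $\{g\ge\alpha\}$,*

$$\big|\widehat\gamma^\pm(P_c^\pm\cap S)-\gamma_s(P_c^\pm\cap S)\big|\le a\,\gamma_s(P_c^\pm).\tag{11}$$

*Proof.* Consider the plus sign, and let $b=\frac12+z_c-C_1h$. On $P_c^+\setminus P^+$,

$$\langle\xi,2e_c-e\rangle\ge b+(K^3-3K-C_1)h.$$

Moreover, $|2e_c-e|=(1+2|e_c-e|^2)^{1/2}\le1+K^2h\le5$. For large $K$, the set $P_c^+\setminus P^+$ therefore lies in a half-space at distance at least $b+K^2h$ from the origin. By (2),

$$\gamma_s(P_c^+\setminus P^+)\le\Lambda^{-K^2/8}\gamma_s(P_c^+)\le\tfrac a2\gamma_s(P_c^+),\qquad\gamma_s(P^+)\le\Lambda^{4K^3}\gamma_s(P_c^+).$$

It thus suffices to estimate the probabilities under $\gamma_s(\,\cdot\mid P^+)$ to accuracy $\frac a2\Lambda^{-4K^3}$. The sets $P_c^+\cap S$ form a class of VC dimension $O(d)$. Uniform convergence gives the claim for large $C_4$. □

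If (11) holds, then every candidate satisfies

$$\gamma_s(g\le\alpha_c^-\mid P_c^-)\ge a,\qquad\gamma_s(g\ge\alpha_c^+\mid P_c^+)\ge a.\tag{12}$$

The following lemma is a quantitative form of Monge's observation that crossing segments can be shortened.

**Lemma A.5.** *Assume (11). With probability at least $a^2/32$, $\mathrm{Join}(c,c')$ evaluates sites $x,y$ with $f(x)\le\alpha_c^-$, $f(y)\ge\alpha_{c'}^+$ and*

$$|x-y|^2\le1-\tfrac18|e_c-e_{c'}|^2+O(Kh).$$

*Proof.* By (12), each set passed to Connect has measure at least $a/2$ with probability at least $a/2$. By (2) and a one-dimensional Gaussian tail bound, each of the representations

$$p^-=-(\tfrac12-z+O(Kh))\,e_c+q^-,\qquad p^+=(\tfrac12+z+O(Kh))\,e_{c'}+q^+,$$

with $q^-\perp e_c$, $q^+\perp e_{c'}$ and $|q^\pm|=O(\sqrt h)$, fails with probability at most $a/4$. By independence of $p^-$ and $p^+$, all these properties hold with probability at least $a^2/16$.

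In that case, $p^+-p^-=\frac12(e_c+e_{c'})+w$, where

$$w=z(e_{c'}-e_c)+q^+-q^-+O(Kh).$$

Since $|z|\le8\sqrt h$ and $Kh\le2\sqrt h$, we have $|w|=O(\sqrt h)$. Since $e_c+e_{c'}\perp e_{c'}-e_c$, and by the orthogonality of $q^\pm$,

$$\langle e_c+e_{c'},w\rangle=O\big(|e_c-e_{c'}|\sqrt h+Kh\big).$$

It follows that

$$|p^+-p^-|^2\le1-\tfrac14|e_c-e_{c'}|^2+O\big(|e_c-e_{c'}|\sqrt h+Kh\big)\le1-\tfrac18|e_c-e_{c'}|^2+O(Kh).$$

Connect succeeds with probability at least $1/2$. It acts in $F^\perp$, so it adds $O(s\log(2/a))=O(h)$ to the squared distance. Applying $T_{W,s}$ does not increase the distance. □

Let $\mathcal W_j$ be the event that level $j$ is not skipped, (11) holds, and some $c,c'\in\{c_1,c_2\}$ satisfy

$$\alpha_{c'}^+-\alpha_c^->\lambda\qquad\text{and}\qquad\Big(|e_c-e_{c'}|>\tfrac12K\sqrt{h_j}\ \text{ or }\ j=J\Big).$$

In the first alternative, the bound of Lemma A.5 is at most $1-K^2h_j/32+O(Kh_j)\le1$. In the second, it is at most $1+O(K\Delta)\le R^2$ by (5). Both estimates hold for large $K$.

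Given $\mathcal W_j$, the run therefore finds a violating pair at distance at most $R$ with probability at least $a^2/32$. It remains to show that $\mathbb P(\mathcal W_j)\ge\Lambda^{-C}$ for some $j$.

In the planted run, let $\mathcal G_j$ be the event that, for all $k\le j$,

$$|e_k-e^*|\le K\sqrt{h_k},\qquad|z_k^*|\le2\sqrt{h_k},\qquad|z_k-z_k^*|\le3Kh_k.\tag{13}$$

**Lemma A.6.** *There is $j\le J$ with $\mathbb Q(\mathcal W_j\cap\mathcal G_j)\ge1/\Lambda$.*

*Proof.* We have $z_j-z_j^*=s_jL_j-\langle U_j,e_j-e^*\rangle$, and $(U_j,L_j)$ is independent of $(e_j,e^*)$. With probability at least $1-3\Lambda^{-2}$,

$$|z_j-z_j^*|\le2h_j+2\sqrt{h_j}\,|e_j-e^*|.\tag{14}$$

With probability at least $1-7(J+1)\Lambda^{-2}\ge1/2$, the bound (14) and the conclusion of Lemma A.3 hold at all levels, and (11) holds at all levels that are not skipped. Assume this event.

The first inequality of (13) holds for $k=0$, since $K\sqrt{h_0}=2$. Suppose it holds up to level $j$. Then $\mathcal G_j$ holds, $|z_j|\le8\sqrt{h_j}$, and $c^*$ is a candidate. By Lemma A.3 and (11), its score is at least $f(X^+)-f(X^-)>\lambda$. Hence $c_1$ also has score above $\lambda$. There are three cases.

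- If $j=J$, then $\mathcal W_j$ holds with $c=c'=c_1$.
- If $|e^*-e_{c_1}|>K\sqrt{h_j}/2$, then $c^*$ is eligible for $c_2$, so $c_2$ has score above $\lambda$. Adding the two scores gives
$$(\alpha_{c_1}^+-\alpha_{c_2}^-)+(\alpha_{c_2}^+-\alpha_{c_1}^-)>2\lambda.$$
One summand exceeds $\lambda$, so $\mathcal W_j$ holds.
- Otherwise, $|e_{j+1}-e^*|\le K\sqrt{h_{j+1}}$, and the induction continues.

Thus $\mathbb Q\big(\bigcup_j(\mathcal W_j\cap\mathcal G_j)\big)\ge1/2$, which proves the claim. □

### A.6 Removing the planted pair

The law of the planted midpoint may be singular with respect to $\mu$. However, the algorithm sees $M$ only through the observations $(W_k,Z_k)$, and these do not distinguish the two runs by much.

**Lemma A.7.** *For every $j\le J$, we have $\mathbb Q(\mathcal W_j\cap\mathcal G_j)\le\Lambda^C\,\mathbb P(\mathcal W_j)$.*

*Proof.* Fix the random seeds used to compute the scores, and fix the observations $(W_k,Z_k)_{k\le j}$. Together they determine $e_k$ and $z_k$ for $k\le j$, as well as whether $\mathcal W_j$ holds.

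Given $M=x$, the observations have density $\Gamma(x)\Theta(x)$, where

$$\Gamma(x)=\prod_{k\le j}\gamma_{s_k}(W_k-x),\qquad\Theta(x)=\prod_{k\le j}\frac1{2s_k}\exp\Big(-\frac{|Z_k-\langle x,e_k\rangle|}{s_k}\Big).$$

Their density under $\mathbb P$, and their density under $\mathbb Q$ restricted to $\mathcal G_j$, are

$$p=\int\Gamma\Theta\,d\mu,\qquad q=\int_{\mathcal G}\Gamma(M)\Theta(M)\,d\pi.$$

Here $\mathcal G$ is the set of pairs that satisfy (13) for the fixed observations, with $z_k^*=\langle M-W_k,e^*\rangle$. It suffices to show $q\le\Lambda^Cp$.

Set $1/\bar s=\sum_{k\le j}1/s_k\le2/s_j$ and $\chi=\ell\sum_{k\le j}z_k^*/s_k$. Expanding the squares gives

$$\Gamma(X^\pm)=\Gamma(M)\exp\Big(-\frac{\ell^2}{2\bar s}\mp\chi\Big)\ge\Gamma(M)\exp\Big(-\frac1{8\bar s}\mp\chi\Big).\tag{15}$$

Set $v=e_j/2$. On $\mathcal G$, for $k\le j$,

$$|\langle v-\ell e^*,e_k\rangle|\le\tfrac12|e_j-e^*|\,|e_k-e^*|+\tfrac14|e_j-e^*|^2+\tfrac12h_j\le K^2\sqrt{h_jh_k}.$$

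Dividing by $s_k$ gives $K^2H\,2^{-(j-k)/2}$, and these terms sum to at most $4K^2H$. Hence

$$\Theta(X^\pm\mp v)\ge\Lambda^{-4K^2}\Theta(M)\quad\text{on }\mathcal G.\tag{16}$$

Also on $\mathcal G$, the variable $\chi$ is within $O(KH(j+1))$ of the fixed number $\sum_{k\le j}z_k/(2s_k)$. So there is an interval $[\chi_0,\chi_0+1]$ such that the pairs with $\chi$ in it contribute at least $\Lambda^{-C}q$ to the integral defining $q$.

Let $\alpha$ be a median of $f(X^-)$ over these pairs, weighted by $\Gamma(M)\Theta(M)\,d\pi$. Set

$$B^-=D^-\cap\{f\le\alpha\},\qquad B^+=D^+\cap\{f>\alpha+\lambda\}.$$

At least half of the weight has $X^-\in B^-$. At least half has $f(X^-)\ge\alpha$, and hence $X^+\in B^+$. By (6), (15) and (16),

$$\mathcal I^\pm:=\int_{B^\pm}\Gamma(x)\,\Theta(x\mp v)\,\mu(dx)\ge\Lambda^{-C}q\,\exp\Big(-\frac1{8\bar s}\mp\chi_0\Big).\tag{17}$$

On the other hand, every $(x,y)\in B^-\times B^+$ is violating. By (7),

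$$\Gamma(x)\Gamma(y)=e^{-|x-y|^2/(4\bar s)}\,\Gamma\big(\tfrac{x+y}2\big)^2\le e^{-(1-\Delta)/(4\bar s)}\,\Gamma\big(\tfrac{x+y}2\big)^2.$$

Since $\Theta$ is log-concave, $\Theta(x+v)\Theta(y-v)\le\Theta(\frac{x+y}2)^2$. The density of $\mu$ is log-concave as well. The Prékopa–Leindler inequality thus gives

$$\mathcal I^-\mathcal I^+\le e^{-(1-\Delta)/(4\bar s)}p^2.$$

Comparison with (17) yields $q^2\le\Lambda^Ce^{\Delta/(4\bar s)}p^2$. Finally, $\Delta/\bar s\le2h_j/s_j=2H$. □

Lemmas A.6 and A.7 give $\mathbb P(\mathcal W_j)\ge\Lambda^{-C}$ for some $j$. This completes the proof of Proposition A.2. □

### A.7 Proof of Theorem 2.2

There is nothing to prove if $\omega^\varepsilon(f,t)=0$. Let $0\le\lambda<\omega^\varepsilon(f,t)$.

Suppose the violating pairs at distance at most $t$ had a cover with $\mu(S^-)+\mu(S^+)\le\varepsilon$. Then $G=D\setminus(S^-\cup S^+)$ would satisfy $\omega(f|_G,t)\le\lambda$, a contradiction. By duality, $m(t)\ge\varepsilon$.

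If $\beta=0$, Proposition A.2 applies directly. If $\beta>0$, begin each run by drawing $W\sim p_{1/\beta}$. Replace $\mu$ by the log-concave measure $\nu_{W,1/\beta}$, and replace $\varepsilon$ by $\varepsilon_1=\frac\varepsilon8e^{-\beta t^2/4}$. By Lemma A.1, the hypothesis of Proposition A.2 then holds with probability at least $\varepsilon_1$.

In both cases, a run succeeds with probability at least $\Lambda^{-C}$, where $\Lambda\le Ce^{\beta t^2}\varepsilon^{-1}\log(2/\eta)$. It has at most $\Lambda$ levels, so it uses at most $d\log^2(2d)\Lambda^C$ evaluations.

After $\lceil\Lambda^C\log(1/\delta)\rceil$ independent runs, $\omega_N(f,(1+\eta)t)>\lambda$ holds with probability at least $1-\delta$. The algorithm does not depend on $\lambda$, so letting $\lambda\uparrow\omega^\varepsilon(f,t)$ proves the theorem. □
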